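# Characterizing the tame feasible sets that admit a constraint qualification, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint qualification is a property of the functions that describe a feasible set. We determine which sets can be described by finitely many $C^1$ inequalities in such a way that the Karush–Kuhn–Tucker (KKT) conditions hold at every local minimizer of every differentiable objective. For a closed subset of $\mathbb R^n$ that is semialgebraic, or more generally definable in an o-minimal structure, this is possible exactly when the polar of each contingent cone is polyhedral. If these polars have at most $r$ generators and $n\ge2$, then $(n-2)r+6$ inequalities suffice, while for $r>n\ge3$ as many as $(n-2)r$ may be needed. We also treat a geometric constraint set, $C^2$ constraints and polynomial constraints. With one constraint $G(x)\in C$, where $C$ is convex, every closed definable set can be handled. We further characterize the closed definable sets having a $C^1$ description that satisfies, at every point, Abadie's condition, a Lipschitz error bound, or the Mangasarian–Fromovitz condition. For arbitrary closed sets the polyhedrality criterion is false, and we replace it by a covering criterion. As a consequence, a complementarity-constrained program (MPEC) with $C^1$ data can be rewritten so that the ordinary Guignard condition holds wherever its MPEC version does.

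**Keywords:** KKT conditions, constraint qualifications, redundant constraints, error bounds, tame optimization, MPEC.

**AMS subject classification:** 90C26, 90C46, 49J52, 14P10.

## 1 Introduction

Whether a local minimizer has KKT multipliers depends on how the feasible set is written. The problem of minimizing $x$ subject to $x^2\le0$ has none, but it has them once the constraint is replaced by $x\le0$, $-x\le0$.

Consider, in general,

$$\min\{f(x):\ g_i(x)\le0,\ i=1,\dots,m,\ x\in X\},\tag{1.1}$$

with differentiable data and a geometric constraint set $X\subseteq\mathbb R^n$. Let $K$ be the feasible set and $I(x)\doteq\{i:g_i(x)=0\}$. As in Flores-Bazán and Mastroeni [8], the KKT conditions at $x\in K$ ask for $\lambda_i\ge0$ with

$$\nabla f(x)+\sum_{i\in I(x)}\lambda_i\nabla g_i(x)\in[T(X;x)]^*,\tag{1.2}$$

where $T(X;x)$ is the contingent cone and the star denotes the positive polar.

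Following Guignard [11], Gould and Tolle [9, 10] found the weakest constraint qualification (CQ) under which (1.2) holds for all objectives minimized at $x$. When it fails, the objectives for which (1.2) survives are characterized in [8]. In these works the constraints are fixed. The same is true of results that verify Guignard's CQ for particular formulations, such as the recent [13].

Changing the constraints has been studied in more restricted settings. Agunwamba [1] considered the addition of redundant constraints at one given point. Convex programs can be regularized by facial reduction [5], and constant rank systems can be rewritten locally so that the Mangasarian–Fromovitz CQ (MFCQ) holds [12]. For semialgebraic programs, MFCQ holds after a generic perturbation [4], but this changes the feasible set.

Our aim is to decide when a failure of the KKT conditions is caused by the set $K$ itself. We ask for one finite system of smooth inequalities that describes $K$ and yields (1.2) for all objectives at all their local minimizers. At a single point this is easy. However, minimizers are not known in advance, and the degenerate points may form a continuum along which the normal cone turns and jumps. A convex set in the plane can be regularized at each of its points and still have no such system (Example 6.3).

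We show that this does not happen for tame, that is, definable sets. For a closed definable $K$ and $X=\mathbb R^n$, we obtain the following equivalences. The terms in the last two rows are defined in Section 7.

| Some finite $C^1$ description satisfies everywhere | if and only if |
|---|---|
| Guignard's CQ | every $\overline{\mathrm{co}}\,T(K;x)$ is polyhedral |
| Abadie's CQ | every $T(K;x)$ is a convex polyhedral cone |
| a local Lipschitz error bound | $K$ is subsmooth and its normal cones have finitely many limits at each point |
| MFCQ | $K$ is regular, and its normal cones are pointed and have finitely many limits at each point |

These are existence theorems, and we make no claim about the numerical behaviour of the new constraints. The tools are stratifications, Łojasiewicz inequalities and Whitney's extension theorem. The idea of treating one dimension at a time is borrowed from the Bröcker–Scheiderer bound on the number of inequalities defining a basic closed semialgebraic set [3, §10.4], where no condition is placed on gradients.

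Section 2 collects the preliminaries. Section 3 proves the main theorem, bounds the number of constraints and treats higher smoothness. Section 4 concerns polynomial constraints, and Section 5 removes polyhedrality by allowing one convex constraint. Arbitrary closed sets and MPEC are discussed in Section 6, and error bounds and MFCQ in Section 7. Section 8 gives an application to max-functions.

## 2 Basic definitions and preliminary results

Throughout, $K\subseteq X\subseteq\mathbb R^n$, and $K$ is nonempty and closed. We write $\operatorname{pos}A$ for the set of nonnegative linear combinations of elements of $A$, with $\operatorname{pos}\emptyset=\{0\}$. The regular normal cone is

$$N_K(x)\doteq-[T(K;x)]^*=\{v:\ \langle v,y-x\rangle\le o(|y-x|)\text{ for }y\in K\}.$$

A normal $v$ is *proximal* if, for some $c\geq 0$, $\langle v,y-x\rangle\le c|y-x|^2$ for all $y\in K$. It is enough to check this for $y$ near $x$.

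**Definition 2.1.** A *description* of $K$ in $X$ is a finite family $g=(g_i)$ of differentiable functions on $\mathbb R^n$ with $K=\{x\in X:g_i(x)\le0\ \forall i\}$. Put $\Gamma_g(x)\doteq\operatorname{pos}\{\nabla g_i(x):i\in I(x)\}$. The description is *exact at* $x\in K$ if

$$N_K(x)=N_X(x)+\Gamma_g(x),\tag{2.1}$$

and *exact* if this holds at every $x\in K$.

The inclusion $\supseteq$ in (2.1) always holds. Hence an exact description stays exact when further valid inequalities are added, for instance those of the original problem.

**Proposition 2.2.** ([10]) *A description is exact at $x$ if and only if (1.2) holds for every differentiable $f$ having a local minimum on $K$ at $x$.*

Indeed, the vectors $-\nabla f(x)$ of such objectives are precisely the elements of $N_K(x)$ [16, Theorem 6.11]. For $X=\mathbb R^n$, (2.1) is Guignard's CQ, and Abadie's CQ is (2.1) together with convexity of $T(K;x)$.

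Fix an o-minimal structure on the real field, and call its sets and functions *definable*. The reader may take this to mean semialgebraic. Another such structure contains the exponential and all restricted analytic functions. We use the following facts from [6, §4 and Appendix C], where $p\ge1$ is finite.

- **(D1)** A definable family of nonempty sets has a definable selection. The finite members of a definable family have bounded cardinality. A definable function of one variable is piecewise $C^1$ and monotone.
- **(D2)** Given finitely many definable sets and maps, there is a finite partition of the space into definable $C^p$ submanifolds, called strata, with these properties. Each given set is a union of strata, and each given map is $C^p$ on the strata in its domain. The frontier of a stratum is a union of strata of smaller dimension. For a linear projection, one can arrange that every stratum is mapped submersively onto a stratum of the target. For semialgebraic data, $p=\infty$ is allowed.
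- **(D3)** If $h:A\times\mathbb R\to\mathbb R$ is definable, there is a definable $\psi$ such that, for each $a\in A$, $|h(a,s)|<\psi(s)$ for all large $s$.
- **(D4)** Every closed definable set is the zero set of a nonnegative definable $C^p$ function. If $\theta,e$ are continuous definable functions on $\mathbb R^n$ with the same zeros, then $\gamma\circ\theta=he$ for a continuous $h$ and an odd, increasing, definable $C^p$ bijection $\gamma$ of $\mathbb R$.
- **(D5)** A definable set is definably homeomorphic to a finite union of disjoint open simplices, with finitely many prescribed definable subsets corresponding to unions of simplices.

By (D2), a union $S$ of strata of equal dimension is a submanifold. If $S$ is of class $C^{p+1}$, the nearest-point map $\pi$ onto $S$ is single-valued and $C^p$ on an open neighbourhood of $S$. For finite $p$, the largest such neighbourhood is definable. If $x\in S\subseteq K$, then $N_K(x)$ is orthogonal to the tangent space $T_xS$.

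**Lemma 2.3.** *Let $U\subseteq\mathbb R^n$ be open and $G\in C^p(U)$, $1\le p\le\infty$. There is a positive $\phi\in C^p(U)$ such that $\phi G$, extended by zero, is $C^p$ on $\mathbb R^n$. If $G$ is definable and $p<\infty$, then $\phi$ can be chosen definable.*

*Proof.* Let $(\chi_k)$ be a locally finite smooth partition of unity on $U$ with compact supports. Take $\phi=\sum\varepsilon_k\chi_k$, with $\varepsilon_k>0$ so small that $\varepsilon_k\chi_kG$ has $C^{\min(k,p)}$ norm at most $2^{-k}$.

In the definable case, let $\theta\ge0$ be a definable $C^p$ function with zero set $Z\doteq\mathbb R^n\setminus U$. The function

$$e\doteq\theta\Big/\Big(1+\sum_{|\alpha|\le p}|D^\alpha G|\Big),$$

extended by zero, is continuous and has the same zeros as $\theta$. Let $\vartheta=\gamma\circ\theta=he$ be as in (D4), so that $|\vartheta D^\alpha G|\le|h|\theta$. Put $\phi=\vartheta^{p+2}$. Near any point of $Z$, each derivative of $\phi G$ of order at most $p$ is $O(\vartheta\theta)=O(\operatorname{dist}(\cdot,Z)^2)$. So the extension is $C^p$. ∎

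The next lemma says that one remainder term serves for all the normals of a definable set.

**Lemma 2.4.** *If $K$ is definable, there is a definable $C^1$ function $\sigma:[0,t_0[\,\to\mathbb R_+$ with $\sigma(0)=\sigma'(0)=0$ and the following property. For all $x\in K$ and $v\in N_K(x)$ there is $\varepsilon(x,v)\in\,]0,t_0[$, definable in $(x,v)$, such that*

$$\langle v,y-x\rangle\le\sigma(|y-x|)\qquad\text{for }y\in K,\ |y-x|<\varepsilon(x,v).\tag{2.2}$$

*Proof.* For $s>0$, let $\delta(x,v,s)>0$ be the supremum of those $t\le1$ such that $\langle v,y-x\rangle\le|y-x|/s$ whenever $y\in K$ and $|y-x|\le t$. By (D3) there is a definable $\psi$ such that, for each $(x,v)$, $1/\delta(x,v,s)<\psi(s)$ for large $s$. We may assume that $\psi$ is eventually continuous and strictly increasing to $+\infty$.

For small $t>0$ define $s(t)$ by $\psi(s(t))=1/t$, and put $\sigma(t)\doteq t/s(t)$. Since $t<\delta(x,v,s(t))$ for small $t$, (2.2) holds for some radius, which can be selected definably. Finally, $\sigma(t)/t\to0$. By (D1), $\sigma$ is $C^1$ for small $t>0$ and $\sigma'$ has a limit at $0$, which must be zero. ∎

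**Lemma 2.5.** *Let $P(a)\subseteq Q(a)$ be definable families of closed convex cones in $\mathbb R^n$. If each $Q(a)$ is the sum of $P(a)$ and a finitely generated cone, then the number of generators needed is bounded in $a$.*

*Proof.* Let $L$ be the lineality space of $Q=Q(a)$, and $\Pi$ the orthogonal projection onto $L^\perp$. Let $E$ be the set of unit vectors that span extreme rays of the pointed cone $\Pi Q=Q\cap L^\perp$ and do not belong to $P+L$. Then $Q=P+L+\operatorname{pos}E$, so $|E|+2n$ generators suffice.

Suppose that $Q=P+\operatorname{pos}\{a_1,\dots,a_r\}$. Each $v\in E$ is a sum of an element of $\Pi P\subseteq P+L$ and of nonnegative multiples of the $\Pi a_i$. By extremality, $v$ is a positive multiple of some $\Pi a_i$. Thus $E$ is finite, and (D1) bounds its cardinality. ∎

## 3 Exact descriptions by inequality constraints

**Theorem 3.1.** *Let $K$ and $X$ be definable. Then (a)–(c) are equivalent.*

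*(a) $K$ has an exact description in $X$.*

*(b) For every $x\in K$ there are finitely many vectors $a_i$ with*

$$N_K(x)=N_X(x)+\operatorname{pos}\{a_1,\dots,a_r\}.\tag{3.1}$$

*(c) $K$ has an exact description in $X$ by definable $C^1$ functions.*

*In this case the least possible $r=r(x)$ in (3.1) is bounded on $K$. Let $r_j$ be the largest $\rho\ge1$ with $\dim\{x\in K:r(x)\ge\rho\}\ge j$, or $0$ if there is none. Then (c) holds with at most $1+r_0+\dots+r_{n-1}$ functions.*

*Proof.* The implications (c) ⟹ (a) ⟹ (b) are immediate, so assume (b). By Lemma 2.5, $r(\cdot)$ is bounded, and hence definable. Select definably generators $\nu_1(x),\dots,\nu_{r(x)}(x)$ in (3.1), and put $\nu_i(x)=0$ for $r(x)<i\le r_0$. Let $\varepsilon(x)$ be the least of the radii $\varepsilon(x,\nu_i(x))$ of Lemma 2.4.

Take a $C^2$ stratification of $\{x\in K:r(x)\ge1\}$ such that, on each stratum, $r$ is constant and $\varepsilon$ and the $\nu_i$ are $C^1$. No stratum has dimension $n$, because $N_K=\{0\}$ in the interior of $K$. Let $S_j$ be the union of the strata of dimension $j$. Then $r\le r_j$ on $S_j$.

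Fix $j$ with $S_j\neq\emptyset$. Let $U_j$ be a definable open neighbourhood of $S_j$ on which the nearest-point map $\pi$ is $C^1$ and $|z-\pi z|<\varepsilon(\pi z)$. For $i\le r_j$ define

$$G_{ij}(z)\doteq\langle\nu_i(\pi z),z-\pi z\rangle-\sigma(|z-\pi z|),\qquad z\in U_j.\tag{3.2}$$

The function $w\mapsto\sigma(|w|)$ is $C^1$ with zero gradient at the origin, so $G_{ij}$ is $C^1$. By (2.2), $G_{ij}\le0$ on $K\cap U_j$. For $x\in S_j$, the vector $\nu_i(x)$ is orthogonal to $T_xS_j$, and therefore

$$G_{ij}(x)=0,\qquad\nabla G_{ij}(x)=(\mathrm{Id}-D\pi(x))^\top\nu_i(x)=\nu_i(x).$$

Lemma 2.3 turns $G_{ij}$ into a definable $C^1$ function $g_{ij}$ on $\mathbb R^n$. It is nonpositive on all of $K$ and vanishes on $S_j$, where its gradient is a positive multiple of $\nu_i$.

Add a definable $C^1$ function $g_0\ge0$ with zero set $K$. The functions $g_0$ and $g_{ij}$ describe $K$. This description is exact on each $S_j$ by (3.1), and it is trivially exact where $r(x)=0$. ∎

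**Corollary 3.2.** *Let $K$ be definable and $X=\mathbb R^n$.*

*(a) $K$ has a $C^1$ description satisfying Guignard's CQ everywhere if and only if $\overline{\mathrm{co}}\,T(K;x)$ is polyhedral for all $x\in K$.*

*(b) $K$ has a $C^1$ description satisfying Abadie's CQ everywhere if and only if $T(K;x)$ is a convex polyhedral cone for all $x\in K$.*

*(c) If $n\ge2$ and every $N_K(x)$ is generated by at most $r$ vectors, then $K$ has an exact $C^1$ description with at most $(n-2)r+6$ constraints.*

*Proof.* A closed convex cone is polyhedral exactly when its polar is finitely generated, which gives (a) and (b). Along a $j$-dimensional submanifold of $K$, each normal cone lies in a space of dimension $n-j$. A closed convex cone needs at most two generators on a line, and at most three in a plane. Hence $r_{n-1}\le2$ and $r_{n-2}\le3$, which gives (c). ∎

In particular, every closed definable subset of the plane has an exact description by six inequalities, however singular it is. The circular cone $\{x_1^2+x_2^2\le x_3^2,\ x_3\ge0\}$ has no exact description.

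The bound in (c) is optimal up to the additive constant.

**Example 3.3.** Let $r>n\ge3$ and $d=n-3$. Choose pyramids $B_0,\dots,B_d\subseteq\mathbb R^3$ with apex $0$ over convex $r$-gons, such that the outer unit normals of all their lateral facets are distinct. Put $E_j\doteq\{x\in\mathbb R^d:x_{j+1}=\dots=x_d=0\}$ and

$$K_0\doteq\{0\}\times B_0,\qquad K_j\doteq\{(x,x_j^2b):x\in E_j,\ b\in B_j\}\quad(j\ge1),\qquad K\doteq\bigcup_{j=0}^dK_j.$$

The set $K$ is closed and semialgebraic, and it contains $\mathbb R^d\times\{0\}$.

Let $x\in E_j\setminus E_{j-1}$, where $E_{-1}=\emptyset$. The point $(x,0)$ lies in $K_l$ only for $l\ge j$. The contingent cone of $K_l$ there is $E_j\times\operatorname{pos}B_j$ for $l=j$, and $E_l\times\{0\}$ for $l>j$. So the extreme rays of $N_K(x,0)$ are given by the $r$ lateral normals of $B_j$.

A point $(x,y)\in K$ with $y\ne0$ lies in just one $K_j$. Near it, a diffeomorphism carries $K$ to $E_j\times B_j$, away from the apex. The normal cone there needs at most $(d+1)+3\le r$ generators.

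Now let $g$ be an exact $C^1$ description. At the origin, $r$ constraints have gradients that are positive multiples of the lateral normals of $B_0$. By continuity, on some neighbourhood none of these gradients points along a lateral normal of another pyramid. At a point of $(E_1\setminus E_0)\times\{0\}$ in this neighbourhood, $r$ further constraints are therefore needed. Shrinking the neighbourhood and continuing, we find at least $(d+1)r=(n-2)r$ constraints.

Higher smoothness meets only one further obstruction.

**Theorem 3.4.** *Let $K$ and $X$ be definable. Then (a)–(c) are equivalent.*

*(a) $K$ has an exact $C^2$ description in $X$.*

*(b) At every $x\in K$, (3.1) holds with proximal normals $a_i$ to $K$.*

*(c) For every finite $p\geq 2$, $K$ has an exact description in $X$ by definable $C^p$ functions.*

*If $K$ and $X$ are semialgebraic, these are also equivalent to the existence of an exact $C^\infty$ description, not necessarily definable.*

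*Proof.* By Taylor's formula, the gradient of an active $C^2$ constraint is a proximal normal. This gives (a) ⟹ (b), and (c) ⟹ (a) is trivial.

Assume (b). By Carathéodory's theorem, each of $r(x)$ generators in (3.1) can be expressed through $N_X(x)$ and at most $n$ of the proximal generators. So at most $nr(x)$ proximal generators $\nu_i(x)$ are needed. Select them definably, together with $c(x)$ such that $\langle\nu_i(x),y-x\rangle\le c(x)|y-x|^2$ for $y\in K$. Repeat the proof of Theorem 3.1 with a $C^{p+1}$ stratification, replacing (3.2) by the $C^p$ function

$$G_{ij}(z)=\langle\nu_i(\pi z),z-\pi z\rangle-c(\pi z)|z-\pi z|^2.$$

This proves (c). For semialgebraic sets the construction works with $p=\infty$, using the first part of Lemma 2.3 and any smooth $g_0\ge0$ with zero set $K$. ∎

**Example 3.5.** The set $K=\{x\in\mathbb R^2:x_2^3\le x_1^4\}$ has an exact $C^1$ description. It has no exact $C^2$ description, because the normal $(0,1)$ at the origin is not proximal.

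## 4 The case of polynomial constraints

One would like to regularize a polynomial program by further polynomials. The additional obstruction is algebraic: the generators must depend rationally on the point.

**Theorem 4.1.** *Let $X$ be semialgebraic, and let $K$ have a polynomial description in $X$. Then (a) and (b) are equivalent.*

*(a) $K$ has an exact polynomial description in $X$.*

*(b) For every irreducible real algebraic set $Y\subseteq\mathbb R^n$, there are a proper algebraic subset $Y'\subset Y$ and finitely many polynomial maps $\nu_i:\mathbb R^n\to\mathbb R^n$ with this property: at each $x\in(K\cap Y)\setminus Y'$, the vectors $a_i=\nu_i(x)$ are proximal normals to $K$ and satisfy (3.1).*

*Proof.* (a) ⟹ (b): Take the gradients of the constraints that vanish identically on $Y$. Let $Y'$ be the set of points of $Y$ where some other constraint vanishes. It is proper because $Y$ is irreducible.

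(b) ⟹ (a): We show that, for every algebraic set $Y$, finitely many polynomials that are nonpositive on $K$ give exactness on $K\cap Y$. The case $Y=\mathbb R^n$ is (a). By Noetherian induction, it suffices to treat an irreducible $Y$ outside a proper algebraic subset.

Let $j=\dim Y$, and let $p_1,\dots,p_s$ generate the ideal of $Y$. A semialgebraic set has the same dimension as its Zariski closure. By [3, §§2.8 and 3.3], we can therefore enlarge $Y'$ so that the following hold.

- The set $S\doteq(K\cap Y)\setminus Y'$ is relatively open in $Y$.
- The $\nu_i$ have proximal constants that are continuous on $S$.
- The set $Y\setminus Y'$ is a smooth $j$-dimensional manifold, on which a fixed minor $\Delta$ of order $n-j$ of the Jacobian of $(p_k)$ does not vanish.

If $j=n$, then $N_K=\{0\}$ on $S$ and there is nothing to prove. So let $j<n$, and let $\nu$ be one of the $\nu_i$. On $S$ it is orthogonal to $Y$. Cramer's rule gives polynomials $q_k$ with $\Delta^2\nu=\sum q_k\nabla p_k$ on $S$. Put

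$$\ell\doteq\sum q_kp_k,\qquad P\doteq\sum p_k^2.$$

Then $\ell=0$ on $Y$, and $\nabla\ell=\Delta^2\nu$ on $S$.

Let $u\doteq\max(\ell,0)/P$ on $K\setminus Y$, and $u\doteq0$ elsewhere. We claim that $u$ is locally bounded on $\mathbb R^n\setminus Y'$. Only points of $S$ need attention. If $y\in K$ is near such a point, its nearest point $x$ in $Y$ lies in $S$. Taylor's formula and proximality give $\ell(y)\le C_1|y-x|^2$, while $\Delta\ne0$ gives $P(y)\ge C_2|y-x|^2$. The constants are positive and locally uniform, which proves the claim.

Let $\psi$ be a polynomial with zero set $Y'$. The supremum of $u$ over the compact set $\{y:\psi(y)\neq0,\ |y|^2+\psi(y)^{-2}\le t\}$ is finite. It is a nondecreasing semialgebraic function of $t$, so it is at most $C(1+t)^N$ for some $C>0$ and some integer $N\ge1$. Hence the polynomial

$$g(y)\doteq\psi(y)^{2N}\ell(y)-C\big(1+\psi(y)^2+\psi(y)^2|y|^2\big)^NP(y)$$

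is nonpositive on $K$. It vanishes on $Y$, and $\nabla g=\psi^{2N}\Delta^2\nu$ on $S$. The polynomials obtained in this way from all the $\nu_i$ give exactness on $S$. ∎

**Example 4.2.** Let $X=\mathbb R^n$, and let $K$ be given by affine inequalities and affine complementarity constraints. Its normal cones are polyhedral, consist of proximal normals, and depend only on which of the affine functions vanish. On an irreducible $Y$, this pattern is constant outside a proper algebraic subset. So (b) holds with constant maps $\nu_i$, and $K$ has an exact polynomial description.

**Example 4.3.** The set

$$K\doteq\{x\in\mathbb R^3:\ 1\le x_3\le2,\ x_2\ge0,\ x_3x_1^2\le x_2^2\}$$

has an exact $C^\infty$ description by Theorem 3.4. At $(0,0,t)$, $1<t<2$, the extreme rays of $N_K$ are spanned by $(\pm\sqrt t,-1,0)$. Since $\sqrt t$ is not a rational function, (b) fails on the $x_3$-axis. No finite set of valid polynomial inequalities makes the description exact.

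## 5 The case of a single convex constraint

The polyhedrality assumption disappears if the orthant implicit in (1.1) is replaced by a convex set. For proximal normals this follows from the classical lifting $z\mapsto(z,|z|^2)$ to a paraboloid. For a definable set, $n$ more coordinates capture all regular normals.

**Theorem 5.1.** *For every closed definable $K\subseteq\mathbb R^n$ there are a definable $C^1$ map $G:\mathbb R^n\to\mathbb R^{2n+1}$ and a closed convex definable set $C$ such that $K=G^{-1}(C)$ and*

$$N_K(x)=DG(x)^\top N_C(G(x))\qquad\text{for all }x\in K.\tag{5.1}$$

*Thus, at every local minimizer $x$ on $K$ of a differentiable $f$, there is $\lambda\in N_C(G(x))$ with $\nabla f(x)+DG(x)^\top\lambda=0$.*

*Proof.* By (D2), take $C^2$ stratifications of $K$ and of the graph of $N_K$ such that $(x,v)\mapsto x$ maps strata submersively onto strata. We also require the radius $\varepsilon(x,v)$ of Lemma 2.4 to be continuous on each stratum of the graph.

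For $j<n$, let $S_j$ be the union of the $j$-dimensional strata of $K$, with nearest-point map $\pi$. Lemma 2.3 gives a definable $C^1$ function $\rho_j\ge0$ on $\mathbb R^n$ that equals $\phi(z)\sigma(|z-\pi z|)$ near $S_j$, with $\phi>0$. If $S_j=\emptyset$, take $\rho_j=0$. Put

$$G(z)\doteq(z,|z|^2,\rho_0(z),\dots,\rho_{n-1}(z)),\qquad C\doteq\overline{\mathrm{co}}\,G(K).$$

If $z\notin K$, then $|y-z|^2$ is an affine function of $G(y)$ that is bounded away from zero on $K$ and vanishes at $y=z$. Hence $K=G^{-1}(C)$. If $\lambda\in N_C(G(x))$, then $x$ maximizes $\langle\lambda,G\rangle$ on $K$, which proves $\supseteq$ in (5.1).

The other inclusion is trivial in the interior of $K$. Let $x\in S_j$ and $v\in N_K(x)$. By the submersion property, the stratum through $(x,v)$ contains the graph of a $C^1$ map $\nu$, defined near $x$ in $S_j$, with $\nu(x)=v$. For $y\in K$ near $x$, put $x'=\pi y$ and write

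$$\langle v,y-x\rangle=\langle v,x'-x\rangle+\langle v-\nu(x'),y-x'\rangle+\langle\nu(x'),y-x'\rangle.$$

The first term is $O(|y-x|^2)$, because $S_j$ is $C^2$ and $v\perp T_xS_j$. The second is also $O(|y-x|^2)$. The third is at most $\sigma(|y-x'|)$, by (2.2) and the continuity of the radius. Therefore

$$\langle v,y-x\rangle-c\big(|y-x|^2+\rho_j(y)\big)\le0$$

for some $c$ and all $y\in K$ near $x$. After increasing $c$, this holds on all of $K$. Up to a constant, the left side is $\langle\lambda,G(y)\rangle$ for some $\lambda$. It vanishes at $x$ and has gradient $v$ there. So $\lambda\in N_C(G(x))$ and $DG(x)^\top\lambda=v$. ∎

## 6 Arbitrary closed sets and a reformulation of MPEC

In this section $K$ need not be definable. Call a continuous map $\nu:A\to\mathbb R^n$, $A\subseteq K$, a *uniform normal field* if for all $\bar x\in A$ and $\varepsilon>0$ there is a neighbourhood $V$ of $\bar x$ with

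$$\langle\nu(x),y-x\rangle\le\varepsilon|y-x|\qquad\text{for }x\in A\cap V,\ y\in K\cap V.\tag{6.1}$$

If a $C^1$ function is nonpositive on $K$ and zero on $A$, its gradient is such a field, by the mean value theorem. The converse is a one-sided form of Whitney's extension theorem.

**Lemma 6.1.** *Let $U$ be open, let $A\subseteq K\cap U$ be closed in $U$, and let $\nu$ be a uniform normal field on $A$. There is $G\in C^1(U)$ such that $G=0$ and $\nabla G=\nu$ on $A$, and $G<0$ on $(K\cap U)\setminus A$.*

*Proof.* Local solutions can be glued by a partition of unity, and $G=-1$ serves away from $A$. So we may assume that $A$ is compact, and construct $G$ near $A$.

Interchanging $x$ and $y$ in (6.1) and using the continuity of $\nu$, we get $\langle\nu(x),y-x\rangle=o(|y-x|)$ uniformly for $x,y\in A$. This is the hypothesis of Whitney's theorem [19], which gives $G_0\in C^1(\mathbb R^n)$ with $G_0=0$ and $\nabla G_0=\nu$ on $A$.

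Let $d=\operatorname{dist}(\cdot,A)$. Expand $G_0$ at a nearest point of $A$ and use (6.1). This gives a continuous increasing function $\omega$, with $\omega(0)=0$, such that $G_0<d\,\omega(d)$ on $K\setminus A$ near $A$.

By [18, Chapter VI, §2], there is a function $\rho$, smooth with bounded gradient outside $A$, such that $d\le\rho\le Cd$. Put $\tau(t)=\int_0^{2t}\omega$, so that $\tau(t)\ge t\omega(t)$. Then $\tau\circ\rho$ is $C^1$ and vanishes on $A$ together with its gradient. The function $G=G_0-\tau\circ\rho$ has the required properties. ∎

**Theorem 6.2.** *A closed set $K$ has an exact $C^1$ description in $X$ if and only if it is a finite union of locally closed sets $A$, each carrying finitely many uniform normal fields $\nu_i$ such that*

$$N_K(x)=N_X(x)+\operatorname{pos}\{\nu_i(x)\}\qquad\text{for all }x\in A.$$

*Proof.* Given an exact description, take the sets $\{x\in K:I(x)=J\}$ with the fields $\nabla g_i$, $i\in J$.

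Conversely, each $A$ is closed in some open set. Lemmas 6.1 and 2.3 turn each field into a $C^1$ function on $\mathbb R^n$ that is nonpositive on $K$ and zero on $A$, and whose gradient on $A$ is a positive multiple of the field. Add a smooth $g_0\ge0$ with zero set $K$. ∎

The definability assumption cannot be dropped from Theorem 3.1.

**Example 6.3.** Let $(q_k)$ enumerate the rationals in $[0,1]$, and let $K\subseteq X=\mathbb R^2$ be the epigraph of $\sum2^{-k}|t-q_k|$. This set is convex, and each of its normal cones has at most two generators.

Take any description. By shrinking an interval once for each constraint, we find an arc of the graph over $[0,1]$ on which each constraint vanishes either identically or nowhere. At a corner inside this arc, every active constraint has zero derivative in two independent directions. Thus $\Gamma_g=\{0\}$ there, and the description is not exact.

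For disjunctive programs, on the other hand, no tameness of the data is needed. Let $X=\mathbb R^n$, and let $K$ be a finite union of sets $K_b$ with $C^1$ descriptions $g^b$. Put

$$L(x)\doteq\bigcap_{b:\ x\in K_b}\Gamma_{g^b}(x)\subseteq N_K(x).$$

**Theorem 6.4.** *The set $K$ has a $C^1$ description $g$ with $L(x)\subseteq\Gamma_g(x)$ for all $x\in K$. It is exact wherever $L(x)=N_K(x)$. In particular, the class of sets having an exact $C^1$ description in $\mathbb R^n$ is closed under finite unions.*

*Proof.* Let $J(x)$ list all the values $g_i^b(x)$ and gradients $\nabla g_i^b(x)$. The map $J$ is continuous, and $L(x)=\Lambda(J(x))$ for a semialgebraic family $\Lambda$ of polyhedral cones. This family is defined on all lists for which some branch is feasible. By Lemma 2.5, its cones have a bounded number of generators.

Select semialgebraically generators $\nu_k$. For each feasible branch $b$, also select coefficients $\lambda^b_{ki}\ge0$ expressing $\nu_k$ through the active gradients of that branch. Stratify the domain of $\Lambda$ so that, on each stratum, these selections are continuous and the signs of the values $g_i^b$ are constant. The preimages $A$ of the strata under $J$ are locally closed, and their union is $K$.

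Let $\bar x\in A$ and $\varepsilon>0$. Every $y\in K$ close to $\bar x$ lies in a branch $K_b$ that contains $\bar x$, and hence contains $A$. For $x\in A$ and $y$ close enough to $\bar x$,

$$\langle\nu_k(J(x)),y-x\rangle\le\sum_{i\text{ active}}\lambda^b_{ki}(J(x))\big(g_i^b(y)+\varepsilon|y-x|\big)\le C\varepsilon|y-x|,$$

where $C$ does not depend on $\varepsilon$. So the maps $\nu_k\circ J$ are uniform normal fields, and the construction in Theorem 6.2 gives $g$.

The last assertion follows from $N_K(x)=\bigcap_{b:\,x\in K_b}N_{K_b}(x)$. ∎

Consider now an MPEC with $C^1$ data and feasible set

$$K=\{x:\ c(x)\le0,\ G(x)\ge0,\ H(x)\ge0,\ \langle G(x),H(x)\rangle=0\}.$$

Its branches are obtained by imposing $G_i=0$ or $H_i=0$ for each $i$, and $L(x)=N_K(x)$ is the MPEC version of Guignard's CQ. This condition yields M-stationarity [7], but the KKT conditions of the usual formulation may fail even for affine data [17].

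By Theorem 6.4, one can add finitely many redundant $C^1$ inequalities, independent of the objective and of the point. The ordinary KKT conditions then hold at every local minimizer that satisfies the MPEC version of Guignard's CQ. The same argument applies to the vanishing constraints of structural optimization.

## 7 Error bounds and the Mangasarian–Fromovitz condition

The multipliers of an exact description need not be locally bounded. We now determine when stronger qualifications can be achieved. Throughout this section $X=\mathbb R^n$.

A description has a *local error bound* at $\bar x\in K$ if, for some $\kappa>0$,

$$\operatorname{dist}(z,K)\le\kappa\max\{0,g_1(z),\dots,g_m(z)\}\qquad\text{for }z\text{ near }\bar x.\tag{7.1}$$

It satisfies MFCQ at $\bar x$ if some $w$ has $\langle\nabla g_i(\bar x),w\rangle<0$ for all $i\in I(\bar x)$. For $C^1$ data, MFCQ implies (7.1) [14].

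The set $K$ is (Clarke) *regular* if $N_K$ has a closed graph. It is *subsmooth* [2] if for all $\bar x\in K$ and $\varepsilon>0$,

$$\langle v,y-x\rangle\le\varepsilon|v||y-x|\qquad\text{for }x,y\in K\text{ near }\bar x\text{ and }v\in N_K(x).$$

Passing to the limit in this inequality shows that subsmooth sets are regular.

Let $\mathcal L(\bar x)$ be the family of all Painlevé–Kuratowski limits of sequences $N_K(x_k)$ with $x_k\to\bar x$ in $K$. Every sequence of closed convex cones has a convergent subsequence, along which the metric projections converge pointwise [16, Chapter 4].

**Theorem 7.1.** *Let $K$ be definable. Then (a) and (b) are equivalent.*

*(a) $K$ has a $C^1$ description with a local error bound at every point of $K$.*

*(b) $K$ is subsmooth, and $\mathcal L(x)$ is finite for every $x\in K$.*

*The description in (a) can be chosen so that no active gradient vanishes.*

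*Proof.* (a) ⟹ (b): We first recall the standard bound on multipliers. Let $x\in K$ be near $\bar x$, let $v\in N_K(x)$ be a unit vector, and let $w\in\mathbb R^n$. Comparing $x+tw$ with a nearest point of $K$ gives $t\langle v,w\rangle\le\operatorname{dist}(x+tw,K)+o(t)$ as $t\downarrow0$. By (7.1),

$$\langle v,w\rangle\le\kappa\max\big(\{0\}\cup\{\langle\nabla g_i(x),w\rangle:i\in I(x)\}\big).$$

Separation now yields

$$v=\sum_{i\in I(x)}\lambda_i\nabla g_i(x),\qquad\lambda_i\ge0,\quad\sum\lambda_i\le\kappa.\tag{7.2}$$

For $x,y\in K$ near $\bar x$ and $i\in I(x)$ we have $\langle\nabla g_i(x),y-x\rangle\le\varepsilon|y-x|$. Together with (7.2), this proves subsmoothness.

Suppose that $x_k\to\bar x$ and that $N_K(x_k)$ converges. We may assume that $I(x_k)=J$ for all $k$. By (7.2), the limit is $\operatorname{pos}\{\nabla g_i(\bar x):i\in J\}$. So $\mathcal L(\bar x)$ is finite.

(b) ⟹ (a): Let $W$ be a finite set of unit vectors such that every unit vector is within distance $1/2$ of $W$. Write $P_x$ for the projection onto $N_K(x)$, and let $\Sigma$ be the closure of

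$$\{(x,P_xw):\ x\in K,\ w\in W,\ |P_xw|\ge1/2\}.$$

The set $\Sigma$ is definable, and by regularity it lies in the graph of $N_K$. Its fibre over $x$ consists of projections of elements of $W$ onto members of $\mathcal L(x)$, so it is finite.

By (D1) and (D2), $\Sigma$ is a finite union of graphs of bounded continuous definable maps $\nu:D\to\mathbb R^n$. By (D5), we may assume that each $D$ corresponds to an open simplex in a triangulation of $K$.

Each such $\nu$ extends continuously to $\overline D$. Indeed, a point $\bar x\in\overline D$ has a decreasing neighbourhood basis $(V_k)$ with $V_k\cap D$ connected. The cluster set $\bigcap_k\overline{\nu(V_k\cap D)}$ is therefore nonempty and connected. It lies in a finite fibre of $\Sigma$, so it is a single point.

By subsmoothness, the extended maps are uniform normal fields on closed sets. Apply Lemma 6.1 to each of them with $U=\mathbb R^n$. We obtain $C^1$ functions $g_1,\dots,g_m$, nonpositive on $K$, whose active gradients at each $x\in K$ form exactly the fibre of $\Sigma$ over $x$. In particular, these gradients do not vanish.

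Let $z\notin K$ be near $\bar x\in K$, let $x$ be a nearest point of $K$, and put $v=(z-x)/|z-x|\in N_K(x)$. Choose $w\in W$ with $|w-v|\le1/2$. Then $|P_xw-v|\le1/2$, so $\langle P_xw,v\rangle\ge1/2$ and $(x,P_xw)\in\Sigma$. Hence some $g_i$ has $g_i(x)=0$ and $\nabla g_i(x)=P_xw$. By continuity of the gradients,

$$g_i(z)\ge\tfrac14|z-x|=\tfrac14\operatorname{dist}(z,K)$$

when $z$ is close enough to $\bar x$. This is (7.1).

It follows that $Z\doteq\{z\notin K:g_i(z)\le0\ \forall i\}$ is closed. Adding a smooth function that is negative on $K$ and positive on $Z$ completes the description. ∎

For MFCQ, subsmoothness can be replaced by regularity.

**Theorem 7.2.** *Let $K$ be definable. Then (a) and (b) are equivalent.*

*(a) $K$ has a $C^1$ description satisfying MFCQ at every point of $K$.*

*(b) $K$ is regular, and for every $x\in K$ the cone $N_K(x)$ is pointed and $\mathcal L(x)$ is finite.*

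*Proof.* Under (a), Theorem 7.1 applies, and $N_K=\Gamma_g$ is pointed by MFCQ. This gives (b).

Assume (b). It suffices to prove that $K$ is subsmooth. Theorem 7.1 then gives a description whose active gradients are nonzero elements of a closed pointed convex cone, which is MFCQ.

Let $\bar x$ be a boundary point. By regularity and pointedness, the Clarke tangent cone at $\bar x$ has nonempty interior. By [15], in suitable coordinates $K$ is then, near $\bar x=(\bar u,\varphi(\bar u))$, the epigraph of a Lipschitz function $\varphi$. This function is definable. Its directional derivatives $\varphi'(u;\cdot)$ are convex, by regularity.

Outside a closed definable null set $Z$, the function $\varphi$ is $C^1$. By (D1) there is $M$ such that a line meeting $Z$ in a finite set meets it in at most $M$ points. Since $\mathcal L(\bar x)$ is finite, $\nabla\varphi$ has finitely many limits at $\bar u$. Given a small $\varepsilon>0$, choose an open ball $B$ about $\bar u$ such that, on $B\setminus Z$, the gradient lies in the union of disjoint $\varepsilon$-balls about these limits.

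Let $u\in B\setminus Z$. For almost every $u'\in B$, the line through $u$ and $u'$ meets $Z$ in a null set, hence in at most $M$ points. These points cut the segment $[u,u']$ into at most $M+1$ pieces. On each piece, the derivative of $t\mapsto\varphi(u+t(u'-u))$ varies by at most $2\varepsilon|u'-u|$. At the cuts it can only jump upwards, because the directional derivatives are convex. Hence

$$\varphi(u')-\varphi(u)\ge\langle\xi,u'-u\rangle-2(M+1)\varepsilon|u'-u|\tag{7.3}$$

with $\xi=\nabla\varphi(u)$.

By taking limits and convex combinations, (7.3) extends to all $u,u'\in B$ and all Clarke subgradients $\xi$ at $u$ [16, Theorem 9.61]. Every normal to $K$ at $(u,\varphi(u))$ is a nonnegative multiple of some such $(\xi,-1)$. Since $M$ does not depend on $\varepsilon$, the set $K$ is subsmooth. ∎

The last example separates Abadie's CQ from error bounds at the level of sets.

**Example 7.3.** The set

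$$K\doteq\Big\{x\in\mathbb R^3:\ x_3\ge\sqrt{x_1^2+x_2^4}\Big\}$$

is convex and has nonempty interior. Its boundary is smooth except at the origin, where the contingent cone is $\{x_3\ge|x_1|\}$. The description

$$x_1\le x_3,\qquad-x_1\le x_3,\qquad x_1^2+x_2^4\le x_3^2$$

satisfies Abadie's CQ everywhere. At boundary points with $x_1=cx_2^2$ and $x_2\to0$, the normal ray tends to the ray through $(c/\sqrt{1+c^2},0,-1)$. So $\mathcal L(0)$ is infinite. By the first part of the proof of Theorem 7.1, no $C^1$ description of $K$ has a local error bound at the origin.

## 8 A further application and concluding remarks

Theorem 7.2 also identifies the tame functions that can occur as objectives of finite minimax problems. For a locally Lipschitz $\varphi$, let $\partial_B\varphi(u)$ be the set of limits of gradients at differentiability points tending to $u$.

**Corollary 8.1.** *A locally Lipschitz definable function $\varphi:\mathbb R^n\to\mathbb R$ is, near every point, a maximum of finitely many $C^1$ functions if and only if it is Clarke regular and $\partial_B\varphi(u)$ is finite for every $u$.*

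*Proof.* A finite maximum of $C^1$ functions is regular. Where it is differentiable, its gradient is that of any active function. This proves necessity.

Conversely, the epigraph $K$ of $\varphi$ is regular, and

$$N_K(u,\varphi(u))=\operatorname{pos}\{(\xi,-1):\xi\in\partial_B\varphi(u)\}$$

is pointed. Every member of $\mathcal L(u,\varphi(u))$ is generated by a subset of these finitely many vectors. Theorem 7.2 gives a description of $K$ whose active gradients are nonzero normals, so their last coordinates are negative. By the implicit function theorem, each active constraint locally defines the epigraph of a $C^1$ function, and $\varphi$ is the maximum of these functions. ∎

### Conclusions

For a closed definable feasible set, the only obstruction to the KKT conditions that no choice of $C^1$ inequalities can remove is a normal cone that is not finitely generated over that of the geometric constraint. One convex constraint removes this obstruction as well. The stronger qualifications considered here correspond to further geometric properties of the set.

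Two questions are not settled here. The first is the $C^2$ counterpart of Theorems 7.1 and 7.2. The second is to bound the degrees of the polynomials in Theorem 4.1.

## References

[1] C. C. Agunwamba, *Optimality condition: constraint regularization*, Math. Program., 13 (1977), pp. 38–48.

[2] D. Aussel, A. Daniilidis and L. Thibault, *Subsmooth sets: functional characterizations and related concepts*, Trans. Amer. Math. Soc., 357 (2005), pp. 1275–1301.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] J. Bolte, A. Hochart and E. Pauwels, *Qualification conditions in semialgebraic programming*, SIAM J. Optim., 28 (2018), pp. 1867–1891.

[5] J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl., 83 (1981), pp. 495–530.

[6] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

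[7] M. L. Flegel, C. Kanzow and J. V. Outrata, *Optimality conditions for disjunctive programs with application to mathematical programs with equilibrium constraints*, Set-Valued Anal., 15 (2007), pp. 139–162.

[8] F. Flores-Bazán and G. Mastroeni, *Characterizing FJ and KKT conditions in nonconvex mathematical programming with applications*, SIAM J. Optim., 25 (2015), pp. 647–676.

[9] F. J. Gould and J. W. Tolle, *A necessary and sufficient qualification for constrained optimization*, SIAM J. Appl. Math., 20 (1971), pp. 164–172.

[10] F. J. Gould and J. W. Tolle, *Geometry of optimality conditions and constraint qualifications*, Math. Program., 2 (1972), pp. 1–18.

[11] M. Guignard, *Generalized Kuhn–Tucker conditions for mathematical programming problems in a Banach space*, SIAM J. Control, 7 (1969), pp. 232–241.

[12] S. Lu, *Implications of the constant rank constraint qualification*, Math. Program., 126 (2011), pp. 365–392.

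[13] J. Niederer, C. Hansknecht, A. Potschka and E. Kostina, *Constraint qualifications and gradient flows for block vanishing constraint problems*, arXiv:2609.20368, 2026.

[14] S. M. Robinson, *Stability theory for systems of inequalities, Part II: differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 497–513.

[15] R. T. Rockafellar, *Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$*, Nonlinear Anal., 3 (1979), pp. 145–154.

[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[17] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), pp. 1–22.

[18] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.

[19] H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Trans. Amer. Math. Soc., 36 (1934), pp. 63–89.
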